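\documentclass{elsart}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\hM}{\hat M}
\newcommand{\hN}{\hat N}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\done}{\hfill$\Box$\par\medskip}
\begin{document}

\begin{frontmatter}
\title{On Robust Stabilization of LTV Systems with Limited Preview: A Sharp Threshold under Bounded Mean Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
The optimally robust controller of a linear time-varying (LTV) plant is computed from the whole future of the plant. We determine how much of that future is needed. Plants are strictly causal and in discrete time, and the stability margin is the reciprocal closed-loop gain that governs normalized coprime factor uncertainty. For an arbitrary family of such plants, the best margin guaranteed by $L$ steps of preview is expressed exactly through Hankel operators on adapted signals. We then consider the plants whose optimal margin is at least $b$ and whose normalized left factors have mean delay at most $\tau$, where $\tau\ge2$. This class has a preview threshold at $L_0=\log(1/b)/\log\frac{\tau+1}{\tau-1}$. If $L\le L_0-2\tau$, no design, linear or not, stabilizes all of its plants with one input and $L+1$ outputs. If $L\ge L_0$, there is a linear design which loses at most the fraction $24\tau/(\tau+L-L_0)$ of $b^2$, whatever the numbers of inputs, outputs and states. For $b\le1/4$ this loss is optimal up to an absolute factor, also among nonlinear designs.
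\end{abstract}
\end{frontmatter}

\section*{Definitions and Notation}
\begin{itemize}
\item Signals are sequences indexed by $t=0,1,2,\dots$, with values in a finite-dimensional real Euclidean space. Those of finite energy form the Hilbert space $\ell^2$.
\item $\pi_t$ keeps the samples at times $0,\dots,t-1$ and replaces the others by zero.
\item A causal linear map $A$, bounded or not, is identified with its block lower triangular matrix $(A_{ts})$. Row $t$ means the block row that produces the output at time $t$. The map is strictly causal if its diagonal blocks vanish.
\item $z$ is the unit delay, and $A^*$ is the adjoint of $A$.
\item $x_+=\max(x,0)$, and logarithms are natural.
\end{itemize}

\section{Introduction}
For a time-invariant plant, the optimal stability margin under normalized coprime factor uncertainty is $(1-\|H\|^2)^{1/2}$, where $H$ is the Hankel operator of the normalized factors \cite{GM}. The same number is the optimal radius in the gap metric \cite{GS}. Coprime factorizations and gap robustness for LTV systems were developed in \cite{DS,FGS,F}, largely by means of Arveson's results on nest algebras \cite{A}. In \cite{D}, Djouadi obtained the time-varying form of the Hankel formula, with a Hankel operator acting on causal Hilbert--Schmidt operators.

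The controllers of this theory are causal in the signals, but not in the plant. The control law at time $t$ may use plant coefficients from the arbitrarily distant future. A scheduled controller knows these coefficients only a limited number of steps ahead. We ask how long this preview must be for the optimal margin to be available, and what is lost when it is shorter.

Several restricted versions of the question have been studied. Zames and Wang \cite{ZW} analyzed frozen-time designs for slowly varying systems with exponentially decaying memory. Tadmor \cite{T} constructed robust receding horizon controllers for state space plants. Lin et al.\ \cite{Lin} proved that, under uniform controllability, the regret of predictive control decays exponentially with the horizon. The closest work that we know is that of Lee and Dullerud \cite{LD} and of Essick, Lee and Dullerud \cite{ELD}. They give exact matrix inequality conditions for finite-dimensional switched systems, in the second paper with a prescribed look-ahead on the modes. Preview of the disturbance for a known plant, as in \cite{LS}, is a different problem. We are not aware of earlier matching upper and lower bounds on the plant preview needed for a given coprime factor margin.

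This paper treats strictly causal discrete-time plants. We first extend the Hankel formula of \cite{D} to an arbitrary family of plants and an arbitrary preview $L$, for linear and for nonlinear designs. We then use it to solve the worst-case problem, up to absolute constants, in terms of two parameters. One is a lower bound $b$ on the optimal margin. The other is an upper bound $\tau\ge2$ on the mean delay $\|\sum_tH_tH_t^*\|$, where $H_t$ are the Hankel blocks of the normalized left factors. The critical preview is
\[
L_0=\frac{\log(1/b)}{\log\frac{\tau+1}{\tau-1}}\;\le\;\frac{\tau}{2}\log\frac1b .
\]
If the number of outputs is unrestricted, a preview of at most $L_0-2\tau$ does not even allow stabilization of the class, by any nonlinear design. A preview of $L_0+24\tau/\eta$ allows a linear design with squared margin at least $(1-\eta)b^2$. For $b\le1/4$ and small $\eta$, an excess of order $\tau/\eta$ over $L_0$ is also necessary.

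No assumption is made on the state dimension, on the rate of time variation, or on exponential decay of the memory. Discarding the unseen part of the plant would call for a preview of order $\tau/b^2$, by inequality (\ref{crude}) below. The logarithm arises because the maximizing vector of the Hankel operator decays exponentially until it reaches the level $b$, although the plant's memory need not. Some restriction on the memory is indispensable: without one, no finite preview suffices, even for scalar plants with margin arbitrarily close to one.

Section \ref{s2} defines the margin, the preview and the mean delay. Section \ref{s3} proves the Hankel formula. Section \ref{s4} states the main theorem and proves that the preview it prescribes is sufficient. Section \ref{s5} proves necessity, and Section \ref{s6} concludes.

\section{Stability Margin, Preview and Mean Delay}\label{s2}
A plant $P$ is a strictly causal linear map with $p$ inputs and $q$ outputs. Its trajectories are the pairs $(u,Pu)$, and its graph $\cG$ consists of the trajectories in $\ell^2$. Apply the Gram--Schmidt process, in the order of time, to the rows of $(-P,\;I)$. The result is a causal operator
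\begin{equation}\label{G}
G=(-\hN,\;\hM)=\hM(-P,\;I),\qquad GG^*=I,\qquad \ker G=\cG ,
\end{equation}
where $\hM$ has invertible diagonal blocks. Thus $P=\hM^{-1}\hN$ is a normalized left factorization. Rows $0,\dots,t$ of $G$ depend only on rows $0,\dots,t$ of $P$.

A controller $C$ is a causal map, possibly nonlinear. Given a disturbance $d=(d_1,d_2)$, the feedback equations are
\begin{equation}\label{loop}
d=(u,Pu)+v,\qquad v=(v_1,v_2),\qquad v_1=Cv_2 .
\end{equation}
They have a unique solution because $P$ is strictly causal. The gain of the loop is the least $\gamma\in[0,\infty]$ such that $\|v\|\le\gamma\|d\|$ for all $d\in\ell^2$. The margin is $r(P,C)=1/\gamma$, and $r_o(P)$ is its supremum over linear controllers. This is the number $r_o$ of \cite{D}. For linear $C$, the margin is a guaranteed radius of robustness both for normalized coprime factor perturbations and in the gap metric \cite{FGS,F}.

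Let $\cS$ be a family of plants with the same $p$ and $q$, and let $L\ge0$ be an integer. A \emph{design with preview $L$} assigns a controller $C_P$ to each $P\in\cS$ in such a way that $(C_Pv_2)_t$ depends only on the samples of $v_2$ up to time $t$ and on rows $0,\dots,t+L$ of $P$. For a state space plant these rows are determined by the system matrices up to time $t+L$. The design is linear if every $C_P$ is linear. Put
\[
r_L(\cS)=\sup_{\text{linear designs}}\ \inf_{P\in\cS}r(P,C_P),
\qquad
r_L^{\rm nl}(\cS)=\sup_{\text{all designs}}\ \inf_{P\in\cS}r(P,C_P).
\]

Designs have a convex parametrization. With $e=Gd$, equations (\ref{loop}) become
\[
v_2=Pv_1+\hM^{-1}e,\qquad v_1=C_Pv_2 .
\]
Hence $v=X_P(e)$, where
\begin{equation}\label{X}
GX_P(e)=e,\qquad
X_P(e)_t\ \text{depends only on}\ e_0,\dots,e_t\ \text{and rows}\ 0,\dots,t+L\ \text{of}\ P .
\end{equation}
Since $GG^*=I$, the gain of $X_P$ on $\ell^2$ equals the gain of the loop. Conversely, the first component of $X_P$ may be any map with the dependence allowed in (\ref{X}), and it determines the second. To realize it, the controller computes $e_t=(\hM(v_2-Pv_1))_t$, which involves $v_1$ only at times before $t$. Linear designs correspond to linear maps $X_P$.

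The Hankel blocks and the \emph{mean delay} of $P$ are
\[
H_t=(I-\pi_t)G\pi_t,\qquad
\tau(P)=\sup_{\|e\|=1}\sum_{t\ge1}\|H_t^*e\|^2=\Bigl\|\sum_{t\ge1}H_tH_t^*\Bigr\| .
\]
They can be read off from the trajectories. Let $\cG_t$ be the space of truncated trajectories $\pi_t(u,Pu)$, and let $\Pi_t$ be the orthogonal projection onto it.

\begin{lemma}\label{l1}
We have $H_t=G\Pi_t$. Consequently:
\begin{itemize}
\item[(a)] $\tau(P)=\sup\{\sum_t\|\Pi_tf\|^2:\ f\perp\cG,\ \|f\|=1\}$.
\item[(b)] If each $x\in\cG_t$ equals $\pi_tw$ for some $w\in\cG$ with $b\|w\|\le\|x\|$, then $\|H_t\|^2\le1-b^2$.
\end{itemize}
\end{lemma}
{\bf Proof.} The rows of $G$ before time $t$ are an orthonormal basis of $\pi_t\ell^2\ominus\cG_t$. Hence
\begin{equation}\label{split}
\pi_t=\Pi_t+G^*\pi_tG .
\end{equation}
Multiplication by $G$ gives $G\Pi_t=G\pi_t-\pi_tG=H_t$. Since $G^*$ is an isometry onto $\cG^\perp$, (a) follows. In (b) we have $\ip xw=\|x\|^2$, so for $x\ne0$
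\[
\|Gx\|^2={\rm dist}(x,\cG)^2\le\|x\|^2-\frac{\|x\|^4}{\|w\|^2}\le(1-b^2)\|x\|^2 .
\]
\done

{\bf Remark.} For finitely supported $e$, summing (\ref{split}) over $t$ gives
\[
\sum_t\|H_t^*e\|^2=\sum_tt\,|e_t|^2-\sum_tt\,|(G^*e)_t|^2 .
\]
So $\tau(P)$ is the largest displacement of the centroid of energy under $G^*$. The operator $\sum_tH_tH_t^*$ is an analogue of the lifetime matrix of scattering theory \cite{Sm}. The same identity shows that $\tau(P)$ is at most the norm of the matrix $((t-s)G_{ts})$, and therefore at most $\sum_jj\sup_t\|G_{t+j,t}\|$.

\section{A Hankel Operator Formula under Limited Preview}\label{s3}
A \emph{test model} for $\cS$ and $L$ consists of
\begin{itemize}
\item a horizon $T$;
\item a finite probability space $\Omega$ without null points, and a plant $P^\omega\in\cS$ for each $\omega\in\Omega$;
\item orthogonal projections $E_0\le E_1\le\dots\le E_{T-1}$ on $L^2(\Omega)$, such that $E_k$ commutes with multiplication by every function of rows $0,\dots,k+L$ of $P^\omega$.
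\end{itemize}
We put $E_k=0$ for $k<0$ and $\Delta_k=E_k-E_{k-1}$. These projections act on random vectors and random signals coordinate by coordinate. The model is \emph{classical} if $E_0,\dots,E_{T-1}$ are conditional expectations.

Let $\cC$ be the Hilbert space of random signals on $\{0,\dots,T-1\}$ with the mean square norm. We use the same letters for signals of all dimensions. The operators $G$ and $H_t$ act for each $\omega$ separately, and $GG^*=I$ on $\cC$. For $0\le a\le L$ define decreasing orthogonal projections by
\[
(\cP_ax)_t=E_{t-a}x_t .
\]
The range of $\cP_a$ consists of the signals that are known $a$ steps in advance. Row $t$ of $G$ commutes with $E_k$ whenever $k\ge t-L$. Therefore $G$ leaves the range of $\cP_a$ invariant, that is,
\begin{equation}\label{inv}
\cP_aG^*=\cP_aG^*\cP_a,\qquad 0\le a\le L .
\end{equation}
Let $\cA=\cP_0\cC$ be the space of adapted signals, and define the Hankel operators
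\[
\Upsilon_a=(I-\cP_a)G^*\cP_a,\qquad \Upsilon=\Upsilon_0 .
\]
For a single plant and increments $\Delta_k$ of rank one, $\cA$ is a space of lower triangular Hilbert--Schmidt matrices, and $\Upsilon$ is a finite section of the Hankel operator of \cite{D}.

\begin{theorem}\label{t1}
For every family $\cS$ and every $L\ge0$,
\[
r_L(\cS)^2=1-\sup_{\text{\rm all models}}\|\Upsilon\|^2,\qquad
r_L^{\rm nl}(\cS)^2=1-\sup_{\text{\rm classical models}}\|\Upsilon\|^2 .
\]
Each of the two margins is attained by a design when it is positive.
\end{theorem}
{\bf Proof.} We treat the two cases together. Define $\beta\ge0$ by letting $\beta^2$ be the relevant right-hand side. For $e\in\cA$,
\begin{equation}\label{pyth}
\|\cP_0G^*e\|^2+\|\Upsilon e\|^2=\|e\|^2 .
\end{equation}

Suppose first that a design $X$ has gain at most $\gamma<\infty$ on $\cS$. Take a model and $e\in\cA$, and let $v=\pi_TX_P(e)$. Then $v\in\cA$. In the linear case this holds because row $t$ of $X_P$ commutes with $E_t$. In the classical case it holds because $v_t$ is a function of variables that are measurable at time $t$. Hence
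\[
\|e\|^2=\ip{Gv}{e}=\ip{v}{\cP_0G^*e}\le\gamma\|e\|\,\|\cP_0G^*e\| ,
\]
and (\ref{pyth}) gives $1/\gamma\le\beta$.

Conversely, let $\beta>0$. Fix $T$ and finitely many pairs $(P^\omega,e^\omega)\in\cS\times\ell^2$, $\omega\in\Omega$. On the convex set of designs (\ref{X}) consider the convex functions
\[
\varphi_\omega(X)=\|\pi_TX_{P^\omega}(e^\omega)\|^2-\beta^{-2}\|\pi_Te^\omega\|^2 .
\]
Give $\Omega$ any probability measure and remove its null points. In the linear case, let $E_t$ project onto the span of the products $\psi\,e_{s,i}$, where $e_{s,i}$ is a coordinate of $e_s$, $s\le t$, and $\psi$ is a function of rows $0,\dots,t+L$. In the nonlinear case, let $E_t$ be the conditional expectation given these rows and $e_0,\dots,e_t$. This is a model of the required kind, and $\pi_Te\in\cA$.

The adjoint of $G:\cA\to\cA$ is $\cP_0G^*$, which is bounded below by $\beta$. So there is $v\in\cA$ with $Gv=\pi_Te$ on the horizon and $\|v\|\le\|\pi_Te\|/\beta$. By the definition of $E_t$, the first component of $v$ is produced from $e$ by a map of the kind allowed in (\ref{X}). The design $X$ determined by this map satisfies $\pi_TX_P(e)=v$, and so $\mathbb E\,\varphi_\omega(X)\le0$.

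Thus every convex combination of the $\varphi_\omega$ takes a nonpositive value. For $\epsilon>0$, the point $(\epsilon,\dots,\epsilon)$ therefore cannot be separated from the convex set $\{(\varphi_\omega(X))_\omega\}+\mathbb R_+^\Omega$. Hence some design has $\varphi_\omega(X)\le\epsilon$ for all $\omega$.

Direct these designs by enlarging the finite set of pairs, increasing $T$ and decreasing $\epsilon$. For fixed $P$, $e\in\ell^2$ and $t$, the vectors $X_P(e)_t$ are eventually bounded. Take their limits along an ultrafilter that refines this order. The limit satisfies (\ref{X}), is linear in the linear case, and has gain at most $1/\beta$. It extends from $\ell^2$ to all signals by causality.
\done

{\bf Remark.} Theorem \ref{t1} is an operator corona theorem with limited preview. The operators $G$ of the family have causal right inverses of norm at most $1/\beta$, computable with preview $L$, exactly when $\|\cP_0G^*e\|\ge\beta\|e\|$ on $\cA$ in every model. For one plant this is the condition of Arveson's interpolation theorem \cite{A}.

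The operators $\Upsilon_a$ are related to the Hankel blocks of the individual plants as follows.

\begin{lemma}\label{l2}
For $0\le a\le L$ and $x\in\cC$,
\[
\|\Upsilon_ax\|^2=\sum_t\|\Delta_{t-a}H_t^*x\|^2 .
\]
\end{lemma}
{\bf Proof.} Since $G_{rs}$ commutes with $E_{r-a}$,
\[
(\Upsilon_ax)_s=\sum_{r>s}(E_{r-a}-E_{s-a})G_{rs}^*x_r
=\sum_{t>s}\Delta_{t-a}\sum_{r\ge t}G_{rs}^*x_r
=\sum_{t>s}\Delta_{t-a}(H_t^*x)_s .
\]
The terms of the last sum are orthogonal, and $(H_t^*x)_s=0$ for $s\ge t$. Now sum the squared norms over $s$.
\done

For a single plant, $\Delta_t$ commutes with $H_t^*$, so $\|\Upsilon\|\le\sup_t\|H_t\|$. Equality is approached by one-point models in which $E_k$ jumps from $0$ to $I$ at $k=t$. Theorem \ref{t1} thus contains the known formula \cite{D}
\begin{equation}\label{ro}
r_o(P)^2=1-\sup_t\|H_t\|^2 .
\end{equation}

\section{The Preview Threshold}\label{s4}
For $0<b\le1$ and $\tau\ge2$, let $\cS_{p,q}(b,\tau)$ be the family of all plants with $p$ inputs and $q$ outputs such that $r_o(P)\ge b$ and $\tau(P)\le\tau$. Put
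\[
\rho=\frac{\tau-1}{\tau+1},\qquad \nu=\log\frac1\rho,\qquad
L_0=\frac{\log(1/b)}{\nu},\qquad \theta=\frac{\tau}{\tau+(L-L_0)_+}.
\]
We shall use the elementary relations
\begin{equation}\label{elem}
\tanh\frac\nu2=\frac{1-\rho}{1+\rho}=\frac1\tau,\qquad \nu\ge\frac2\tau,\qquad \rho\ge\frac13 .
\end{equation}
The following is the main result.

\begin{theorem}\label{t2}
Let $\tau\ge2$, $0<b\le1$ and $L\ge0$.
\begin{itemize}
\item[(i)] For all $p$ and $q$,
\[
r_L\bigl(\cS_{p,q}(b,\tau)\bigr)^2\ \ge\ b^2\,(1-24\,\theta).
\]
\item[(ii)] If $b\le1/4$, then
\[
r_L^{\rm nl}\bigl(\cS_{1,2}(b,\tau)\bigr)^2\ \le\ b^2\,(1-\theta/12).
\]
\item[(iii)] If $L\le L_0-2\tau$, then every design with preview $L$, linear or not, has margin zero on some plant in $\cS_{1,L+1}(b,\tau)$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{c1}
Let $\tau\ge2$, $0<b\le1/4$ and $0<\eta<1/12$. The least preview that guarantees the margin $b\sqrt{1-\eta}$ on $\cS_{p,q}(b,\tau)$ for all $p$ and $q$ lies between
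\[
L_0+\Bigl(\frac1{12\eta}-1\Bigr)\tau\qquad\text{and}\qquad L_0+\frac{24\,\tau}{\eta}.
\]
This holds both for linear and for nonlinear designs.
\end{corollary}

The corollary is obtained by solving (i) and (ii) for $L$. The transition is abrupt. Fix $\tau$ and $\epsilon>0$, and let $b\to0$. Then a preview of $(1+\epsilon)L_0$ guarantees the margin $(1-o(1))b$, while a preview of $(1-\epsilon)L_0$ eventually guarantees nothing.

We prove (i) in this section, and (ii) and (iii) in the next. Fix a test model for $\cS_{p,q}(b,\tau)$. The two hypotheses on the plants enter only through the next lemma.

\begin{lemma}\label{l3}
For $x\in\cC$ and $0\le a\le L$:
\begin{itemize}
\item[(a)] $\sum_{i=0}^L\|\Upsilon_ix\|^2\le\tau\|x\|^2$.
\item[(b)] $\|(I-\cP_a)G^*\cP_L\|^2\le\tau/(L-a+1)$.
\item[(c)] If $\cP_Lx=0$, then $\|\Upsilon x\|^2\le(1-b^2)\|x\|^2$.
\end{itemize}
\end{lemma}
{\bf Proof.} (a) Sum Lemma \ref{l2} over $i$. For each $t$ the projections $\Delta_{t-i}$ are mutually orthogonal, so the sum is at most $\sum_t\|H_t^*x\|^2\le\tau\|x\|^2$.

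(b) If $x=\cP_Lx$ and $a\le i\le L$, then
\[
\|(I-\cP_a)G^*x\|\le\|(I-\cP_i)G^*x\|=\|\Upsilon_ix\| .
\]
Now use (a).

(c) Here $E_{r-L}x_r=0$ for all $r$. We claim that $\Delta_tG_{rs}^*x_r=G_{rs}^*\Delta_tx_r$. If $t>r-L$, then $G_{rs}$ commutes with $E_t$ and with $E_{t-1}$. If $t\le r-L$, both sides vanish, because $G_{rs}$ commutes with $E_{r-L}$. Lemma \ref{l2} and (\ref{ro}) now give
\[
\|\Upsilon x\|^2=\sum_t\|H_t^*\Delta_tx\|^2\le(1-b^2)\|x\|^2 .
\]
\done

Splitting the domain of $\Upsilon$ by $\cP_L$ and using (b) and (c), we get a first estimate:
\begin{equation}\label{crude}
1-\|\Upsilon\|^2\ \ge\ b^2-\frac{\tau}{L+1}.
\end{equation}
It is useful only for $L>\tau/b^2-1$. To improve it we study a maximizing vector. Write $\|\Upsilon\|^2=1-\beta^2$ with $\beta\ge0$, and assume $\beta<b$, since otherwise there is nothing to prove. Choose a unit vector $\lambda\in\cA$ with $\Upsilon^*\Upsilon\lambda=(1-\beta^2)\lambda$, and set
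\[
v=\cP_0G^*\lambda,\qquad \lambda_a=\cP_a\lambda,\qquad m_a=\|\lambda_a\|,\qquad \xi_a=\Upsilon_a\lambda .
\]
Here the subscript $a$ refers to the projection and not to time. By (\ref{inv}) and (\ref{pyth}) we have $\xi_a=G^*\lambda_a-\cP_av$ and
\begin{equation}\label{eig}
\|v\|=\beta,\qquad Gv=\beta^2\lambda,\qquad \|\xi_a\|\le m_a,\qquad G\xi_a=\lambda_a-G\cP_av .
\end{equation}

The numbers $m_a$ decrease from $m_0=1$. The next lemma shows that they reach the level $3b$ essentially as fast as $\rho^a$ does. The test vector in its proof corresponds to the weighting that computes the magnitude of a finite subset of the line \cite{LW}.

\begin{lemma}\label{l4}
If $n\le L$ and $m_n\ge3b$, then $n\le L_0+5\tau$.
\end{lemma}
{\bf Proof.} Put $\nu_i=\log(m_i/m_{i+1})$ for $i<n$, and $\mu_a=\log(m_a/m_n)$ for $a\le n$. Consider the orthogonal sum
\[
x=\frac{\lambda_n}{m_n}+\sum_{i=0}^{n-1}\frac{\lambda_i-\lambda_{i+1}}{m_i+m_{i+1}} .
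\]
Since $\|\lambda_i-\lambda_{i+1}\|^2=m_i^2-m_{i+1}^2$, for $0\le a\le n$ we have
\begin{equation}\label{test}
\ip{x}{\lambda_a}=m_a,\qquad
\|\cP_ax\|^2=1+\sum_{i=a}^{n-1}\tanh\frac{\nu_i}2\le1+\frac{\mu_a}2 .
\end{equation}
By (\ref{eig}),
\[
m_a\|\Upsilon_ax\|\ge\ip{\Upsilon_ax}{\xi_a}=\ip{\cP_ax}{G\xi_a}\ge m_a-\beta\|\cP_ax\| .
\]
Now $\beta/m_a\le e^{-\mu_a}/3$ and $\|\cP_ax\|\le e^{\mu_a/4}$. Therefore
\begin{equation}\label{low}
\|\Upsilon_ax\|\ge1-\delta_a,\qquad \delta_a=\tfrac13e^{-3\mu_a/4}\le\tfrac13 .
\end{equation}

We first bound the sum of the errors $\delta_a$. Apply Lemma \ref{l3}(a) to $\cP_ax$. Since $\Upsilon_i\cP_ax=\Upsilon_ix$ for $i\ge a$, (\ref{test}) and (\ref{low}) give
\[
\tfrac49\,(n-a+1)\le\tau\,(1+\mu_a/2).
\]
With $j=n-a+1$ this reads $\frac34\mu_a\ge\frac{2j}{3\tau}-\frac32$. Hence
\begin{equation}\label{sumd}
\sum_{a=0}^n\delta_a\le\frac13\int_0^\infty\min\bigl(1,\;e^{3/2-2j/(3\tau)}\bigr)\,dj=\frac54\,\tau .
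\end{equation}

Next apply Lemma \ref{l3}(a) to $x$ itself. By concavity and (\ref{elem}),
\[
\tanh\frac{\nu_i}2\le\frac1\tau+\kappa(\nu_i-\nu),\qquad \kappa=\frac{1-\tau^{-2}}2\ge\frac38 .
\]
As $\sum_i\nu_i=\mu_0$, relations (\ref{test})--(\ref{sumd}) yield
\[
n-\tfrac52\tau\le\sum_{a=0}^n(1-\delta_a)^2\le\tau\|x\|^2\le\tau+n+\tau\kappa(\mu_0-n\nu).
\]
Thus $n\nu\le\mu_0+7/(2\kappa)\le\log(1/b)+28/3$. Dividing by $\nu\ge2/\tau$ gives $n\le L_0+14\tau/3$.
\done

{\bf Proof of Theorem \ref{t2}(i).} By Theorem \ref{t1} it suffices to show that $b^2-\beta^2\le24\,\theta b^2$ in every model. This is trivial unless $L\ge L_0+23\tau$, which we assume. If $b>1/4$, then (\ref{crude}) gives
\[
b^2-\beta^2\le 16\,b^2\tau/L\le24\,\theta b^2 .
\]

Let $b\le1/4$. Take $a=\lfloor L_0+5\tau\rfloor+1\le L$, so that $m_a<3b$ by Lemma \ref{l4}. By (\ref{eig}),
\[
\lambda_a-\beta^2\lambda=G(I-\cP_a)(\xi_a-v).
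\]
Apply $\cP_L$ and use the adjoint of Lemma \ref{l3}(b). With $s=1-\beta^2$ we obtain
\begin{equation}\label{mL}
s^2m_L^2\le\frac{\tau\,(m_a+\beta)^2}{L-a+1}\le\frac{16\,b^2\tau}{L-L_0-5\tau}.
\end{equation}

Let $s_0=1-b^2$ and $B=sI-\Upsilon^*\Upsilon$. Since $B\lambda=0$, the quadratic form of $B$ takes the same value at $\lambda-\lambda_L$ and at $\lambda_L$. Lemma \ref{l3}(c) applies to the first of these vectors, so
\[
(s-s_0)(1-m_L^2)\le\ip{B(\lambda-\lambda_L)}{\lambda-\lambda_L}=\ip{B\lambda_L}{\lambda_L}\le s\,m_L^2 .
\]
Hence $b^2-\beta^2=s-s_0\le(2s-s_0)m_L^2\le s^2m_L^2/s_0$. Since $s_0\ge15/16$, inequality (\ref{mL}) gives
\[
b^2-\beta^2\le\frac{18\,b^2\tau}{L-L_0-5\tau}\le\frac{24\,b^2\tau}{L-L_0+\tau},
\]
where the last step uses $L-L_0\ge23\tau$.
\done

\section{Necessity of the Preview}\label{s5}
Both examples amplify an input through a chain of delays at the rate $1/\rho$, and then let it act with a sign that lies beyond the preview. Their margins are estimated by Lemma \ref{l1}(b) and (\ref{ro}). Their mean delays are estimated by Lemma \ref{l1}(a) and the following fact. If vectors $g^j$ satisfy $|\ip{g^j}{g^k}|\le\rho^{|j-k|}$, then the row sums of their Gram matrix are at most $(1+\rho)/(1-\rho)=\tau$ in absolute value. By the Schur test,
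\begin{equation}\label{schur}
\sum_j\ip f{g^j}^2\le\tau\|f\|^2\qquad\text{for all }f .
\end{equation}
On the right, $f$ may be restricted to the union of the supports of the $g^j$.

{\bf Proof of Theorem \ref{t2}(ii).} Put
\[
\epsilon^2=\theta/4,\qquad h^{-2}=b^2\bigl(1+\tfrac32\epsilon^2\bigr).
\]
Then $h>3/(4b)\ge3$. Let $J\ge1$ be the largest integer with $h\rho^{J-1}\ge3$. Since $\rho^J<3/h<4b$, (\ref{elem}) gives $J>L_0-\tau$. Set
\[
h_0=1,\qquad h_j=h\rho^{J-j},\qquad c_j=(h_j^2-h_{j-1}^2)^{1/2}\qquad(1\le j\le J).
\]
Then $h_1\ge3$, and $h_j/h_k\le\rho^{k-j}$ for $0\le j\le k\le J$. Let $n=\max(L,J)+2$. Define two plants $P^\pm$, with outputs $y^{(0)}$ and $y^{(1)}$, by
\[
y^{(i)}_{i+j}=c_ju_i\quad(i=0,1;\ 1\le j\le J),\qquad y^{(0)}_n=\epsilon h\,(u_0\pm u_1),
\]
all other output samples being zero.

\emph{Margin.} Continue $x\in\cG_t$ by the zero input, and call the resulting trajectory $w$. If $t=1$, then $\|w\|^2=h^2(1+\epsilon^2)\|x\|^2$. If $t\ge2$, put $U=\sum_{2\le s<t}u_s^2$. Then $\|x\|^2\ge9u_0^2+u_1^2+U$, while
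\[
\|w\|^2=h^2\bigl(u_0^2+u_1^2+\epsilon^2(u_0\pm u_1)^2\bigr)+U
\le h^2\bigl((1+3\epsilon^2)u_0^2+(1+\tfrac32\epsilon^2)u_1^2\bigr)+U .
\]
In both cases $b\|w\|\le\|x\|$, so $r_o(P^\pm)\ge b$.

\emph{Mean delay.} For $i=0,1$, let $g_i$ be the signal with entries $u_i=1$ and $y^{(i)}_{i+j}=c_j$, and zeros elsewhere. The two signals have disjoint supports and norm $h$. Let $f\perp\cG$, and let $f_*$ be its entry at the position of $y^{(0)}_n$. Then $|\ip f{g_i/h}|=\epsilon|f_*|$.

For $t>n$ we have $\cG_t\subset\cG$, so $\Pi_tf=0$. For $t\le n$ the space $\cG_t$ is spanned by $\pi_tg_0$, $\pi_tg_1$ and unit inputs that belong to $\cG$, and these vectors are orthogonal. The normalized proper truncations of each $g_i$ satisfy the hypothesis of (\ref{schur}). The whole of $g_i$ occurs for at most $n-J$ values of $t\le n$, and
\[
n-J\le(L-L_0)_++\tau+2\le2\tau/\theta .
\]
Therefore
\[
\sum_t\|\Pi_tf\|^2\le\tau\,(\|f\|^2-f_*^2)+2(n-J)\epsilon^2f_*^2\le\tau\|f\|^2 .
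\]
So $P^\pm\in\cS_{1,2}(b,\tau)$.

\emph{Designs.} Let $w^\pm=(u^\pm,y^\pm)$ be the trajectory of $P^\pm$ with input $u^\pm=(1,\pm1,0,\dots)$, and put $\gamma^2=h^2(1+2\epsilon^2)$. Then $\|w^\pm\|^2=2\gamma^2$. Apply the disturbance
\[
d=\gamma^{-2}w^\pm-(u^\pm,0),\qquad \|d\|^2=2-2\gamma^{-2}=\|y^\pm\|^2/\gamma^2 .
\]
By (\ref{loop}), $v_2=P^\pm(v_1+u^\pm)$.

Take a design with finite gain on both plants. The measurement $v_2$ vanishes at time $0$, and hence so does $v_1$. At time $1$ the measurements agree for the two plants, and so do the visible rows, because $L+1<n$. Thus $v_1$ takes the same value $\alpha$ at time $1$ in both loops. Choose the sign for which $\pm\alpha\ge0$. Then $\|v_2\|\ge\|y^\pm\|=\gamma\|d\|$. The squared margin on this plant is at most
\[
\gamma^{-2}=b^2\,\frac{1+\frac32\epsilon^2}{1+2\epsilon^2}\le b^2\Bigl(1-\frac{\epsilon^2}3\Bigr)=b^2\Bigl(1-\frac\theta{12}\Bigr).
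\]
\done

{\bf Proof of Theorem \ref{t2}(iii).} Now put
\[
h=\rho^{-L},\qquad c_j=\rho^{-j}(1-\rho^2)^{1/2},\qquad \Gamma=\rho^{-2}-1 .
\]
For a sequence of signs $\omega$, let $D_\omega={\rm diag}(\omega_0,\omega_1,\dots)$, and define $P^\omega$ by
\[
y^{(j)}=c_jz^ju\quad(1\le j\le L),\qquad y^{(L+1)}=\Gamma h\,\frac{z^{L+1}}{1-z}\,D_\omega u .
\]
Multiplying $u_s$ and $y^{(j)}_{s+j}$, $j\le L$, by $\omega_s$ turns $P^\omega$ into the plant with all signs positive. This change is unitary and commutes with every $\pi_t$. So we may assume that all signs are positive when estimating the margin and the mean delay.

\emph{Margin.} The trajectories are the signals $Rx$, where $x=u/(1-z)$ and
\[
R(z)=\bigl(1-z,\ c_1z(1-z),\ \dots,\ c_Lz^L(1-z),\ \Gamma hz^{L+1}\bigr)^T .
\]
The constant row vector
\[
K=\Bigl(1,\ \frac{1-\rho}{c_1},\ \dots,\ \frac{1-\rho}{c_L},\ \frac{1-\rho}{\Gamma h}\Bigr)
\]
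satisfies $KR=1-\rho z$ and $|K|^2\le1+\rho^2/(1+\rho)^2\le5/4$. On the unit circle, $|1-z|\le2|1-\rho z|$ and $\Gamma\le2\rho^{-2}|1-\rho z|$, so
\[
|R|^2=h^2(|1-z|^2+\Gamma^2)\le8h^2\rho^{-4}|1-\rho z|^2 .
\]
Hence $F=RK/(1-\rho z)$ is causal, has norm at most $4\rho^{-L-2}$, maps $\ell^2$ into $\cG$, and fixes every trajectory. Applied to an element of $\cG_t$, it provides the continuation required in Lemma \ref{l1}(b). Therefore $r_o(P^\omega)\ge\rho^{L+2}/4$. By (\ref{elem}), $2+(\log4)/\nu\le2\tau$, so this is at least $b$ when $L\le L_0-2\tau$.

\emph{Mean delay.} Let $g_s$ have entries $u_s=1$ and $y^{(j)}_{s+j}=c_j$ for $1\le j\le L$. Let $o_s$ be the unit signal at the position of $y^{(L+1)}_{s+L+1}$. All these signals have disjoint supports, and
\[
g_s^j=\rho^j\pi_{s+j+1}g_s,\qquad 0\le j\le L,
\]
are unit vectors. Let $f\perp\cG$ and $\phi_s=\ip f{g_s}$. Since $g_s-g_{s+1}+\Gamma ho_s\in\cG$, we have $\Gamma h\ip f{o_s}=\phi_{s+1}-\phi_s$.

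Fix $t$ and put $n=t-L-2$. The space $\cG_t$ is the orthogonal sum of the lines through $\pi_tg_s$, $n<s<t$, and, if $n\ge0$, of the space of all
\[
w=\sum_{s=0}^n(u_sg_s+\Gamma h\,x_so_s),\qquad x_s=u_0+\dots+u_s .
\]
For such $w$, summation by parts gives $\ip fw=x_n\phi_{n+1}$. Also
\[
\|w\|^2=h^2\sum_{s=0}^n(u_s^2+\Gamma^2x_s^2)\ge2h^2\Gamma\sum_{s=0}^nu_sx_s\ge h^2\Gamma x_n^2 .
\]
So the projection of $f$ onto this space has squared norm at most $\phi_{n+1}^2/(h^2\Gamma)$. Summing over $t$,
\[
\sum_t\|\Pi_tf\|^2\le\sum_s\Bigl(\sum_{j=0}^L\ip f{g_s^j}^2+\Gamma^{-1}\ip f{g_s^L}^2\Bigr).
\]
Define $g_s^{L+i}=\rho^ig_s^L$ for $i\ge1$. Since $\Gamma^{-1}=\sum_{i\ge1}\rho^{2i}$, the bracket equals $\sum_{j\ge0}\ip f{g_s^j}^2$. For each $s$ these vectors satisfy the hypothesis of (\ref{schur}), and different values of $s$ have disjoint supports. Thus $\tau(P^\omega)\le\tau$, and $P^\omega\in\cS_{1,L+1}(b,\tau)$.

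\emph{Designs.} Suppose that a design with preview $L$ has finite gain on each $P^\omega$. Let $d_1$ be the unit impulse at time $0$ and let $d_2=0$. Then $u_0=1$. Rows $0,\dots,t+L$ of $P^\omega$ involve only $\omega_0,\dots,\omega_{t-1}$, so these signs determine $u_t$. We can therefore choose the signs recursively so that $\omega_tu_t\ge0$ for every $t$. For the resulting plant, $y^{(L+1)}_t\ge\Gamma h$ for all $t>L$. Hence $v_2=-y\notin\ell^2$, a contradiction.
\done

Finally, the margin alone does not bound the required preview, however close to one it is.

\begin{theorem}\label{t3}
For every $b<1$ and every $L$ there is a family $\cS$ of single-input single-output plants such that $r_o(P)\ge b$ for all $P\in\cS$, and $r_L^{\rm nl}(\cS)=0$.
\end{theorem}
{\bf Proof.} For $\delta>0$, let $\psi(z)=-\delta\log(1-z^{L+1})$ and $P^\omega=(\tan\psi)D_\omega$. On the unit disc $|{\rm Im}\,\psi|\le\pi\delta/2$. Hence $R=(\cos\psi,\ \sin\psi)^T$ satisfies
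\[
R^TR=1,\qquad |R|^2=\cosh(2\,{\rm Im}\,\psi)\le\cosh\pi\delta .
\]
Using $F=RR^T$ as in the preceding proof, we get $r_o(P^\omega)\ge1/\cosh\pi\delta$. This is at least $b$ for small $\delta$.

Suppose that a design has gain at most $\gamma<\infty$ on all $P^\omega$. Apply the same impulse disturbance, with $\omega_0=1$ and the other signs independent and symmetric. Since $\tan\psi$ vanishes to order $L+1$ at zero, $u_t$ again depends only on $\omega_0,\dots,\omega_{t-1}$. Thus $\mathbb E\,\omega_tu_t=0$ for $t\ge1$, and $\mathbb E\,y$ is the sequence of Taylor coefficients of $\tan\psi$. By Jensen's inequality this sequence has norm at most $\gamma$. That is impossible, because $\psi=\pi/2$ at a point of $(0,1)$, where $\tan\psi$ has a pole.
\done

\section{Conclusion}\label{s6}
For strictly causal discrete-time LTV plants, the Hankel formula for the optimal coprime factor margin survives a limit on the preview, once causal Hilbert--Schmidt operators are replaced by adapted signals. For plants with optimal margin at least $b$ and mean delay at most $\tau\ge2$, the formula locates the preview needed for stabilization at $\log(1/b)/\log\frac{\tau+1}{\tau-1}$, within an absolute multiple of $\tau$, when the number of outputs is unrestricted. For $b\le1/4$ it also gives the worst-case loss of margin at every preview, within an absolute factor. Nonlinear designs improve neither the threshold nor the order of the loss.

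The design in Theorem \ref{t2}(i) depends on $b$ and $\tau$ and may use the whole past of the plant. It is obtained by convexity and compactness. For finitely many plants on a finite horizon it can be found by convex programming, but we have not given a recursive algorithm for the whole class.

\end{document}
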